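# Trading Ascent Rates: When Predictive Control Barrier Functions Compose Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive Control Barrier Function (CBF) of Wiltz and Dimarogonas is the value of a max-min problem with a time penalty $\gamma t$, which lets it tolerate a time-varying shift of its constraint. This paper asks whether other controlled systems can supply that shift without any loss of safe states. We consider $N$ dynamically decoupled nonlinear subsystems with compact input sets and one shared constraint $\sum_i h_i(x_i)\ge0$. Suppose that each subsystem can sustain the largest rate of change of $h_i$ available at its current state. Then the joint value function is exactly the sup-convolution, in $\gamma$, of the subsystem value functions. If the relative degrees are at least $k$ and the $k$-th derivatives can be sustained, the same holds with polynomial penalties of degree $k$. No convexity is needed, and the horizon may be infinite. On finite horizons, the sustaining condition is also necessary for a subsystem to compose exactly with every bounded-input chain of $k+1$ integrators, and no smaller linear space of penalties suffices. Under the corresponding sustaining conditions, we also obtain exact values for a class of time-varying constraints from static functions, and an exact formula for convex couplings such as the distance between two vehicles.

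## I. Introduction

A Control Barrier Function (CBF) certifies that a state constraint can be satisfied for all times [2]. The least conservative certificates are value functions of optimal control problems [5], and tabulating them is affordable only in low dimension. For a system made of several parts, one would therefore like to compute a function for each part and combine the results.

Wiltz and Dimarogonas [1] synthesize a CBF for a constraint $h(x)\ge0$ from the problem
$$\max_{\boldsymbol u}\ \min_{t\in[0,T]}\ h(\boldsymbol x(t))-\gamma t$$
with a terminal constraint. The penalty provides an ascent rate $\gamma$, which they use to follow a shifted constraint $h(x)+\lambda(t)\ge0$. They leave scaling with the dimension open and mention compositional design as a possible direction.

Now let two systems share the constraint $h_1(x_1)+h_2(x_2)\ge0$. Each sees the other as a time-varying shift. If the first promises to ascend at rate $\gamma$, the second may descend at that rate. The design parameter of [1] thus becomes a quantity that can be traded.

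For instance, let one car follow another at the same speed. With both rates equal to zero, the follower needs its full braking distance as a gap. With a traded rate equal to the common speed, it needs none.

A constant rate is nevertheless a crude agreement, since a safe joint maneuver may require two irregular motions to match at every instant. Our question is how many safe states such an agreement loses. Under a condition that can be checked on each subsystem separately, it loses nothing.

### A. Related Work

The shift construction is developed further in [3] and combined with equivariances in [4]. Both works give sufficient conditions on the time-variation for a single system.

Exact decompositions in Hamilton–Jacobi reachability are known for constraints that are unions or intersections of subsystem constraints [6], [7]. A shared sum is not of this form. The Hopf formula avoids grids for state-independent Hamiltonians with convex data [8]. Our formulas also optimize over a few dual parameters, but they concern nonlinear dynamics and a constraint imposed at all times.

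Splitting a specification into local promises is the idea of assume–guarantee contracts [9]. Distributed safety filters split the pointwise inequality of a given CBF among the agents [10], [11]. Here the object that is split is the optimal value function itself, and the issue is whether finitely many contract parameters suffice.

Trende and Ögren optimize CBFs over supporting hyperplanes of an obstacle [12]. In [13], they determine the maximal safe set of a Dubins car relative to one uniformly moving halfplane. Cooperative avoidance by two constant-speed planar vehicles was analyzed through its extremals in [14], [15]. We show that optimizing over moving hyperplanes is lossless for all vehicles that can hold their velocity.

Our main lemma is related to sandwich theorems. A line fits between a convex function and a concave function below it, and Wąsowicz [16] proved polynomial separation for functions that are convex of higher order. Outputs of nonlinear systems have no such shape, and separation fails for them in general. We show that it holds again once each function may be replaced by its Taylor polynomial from a suitable time on. The counting of zeros in the proof is borrowed from the theory of Chebyshev systems [17].

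### B. Contributions

We consider decoupled subsystems whose constraint functions have relative degree at least $k$. For $k=1$ this only requires $h_i\in C^1$.

- **Exact composition.** If each subsystem can sustain its $k$-th derivative, then trading polynomials of degree $k$ gives the exact value function for a sum constraint. Otherwise, the loss is at most a sum of subsystem defects (Theorem 4). Strong subsystems may compensate for weak ones (Corollary 5).
- **Sharpness.** On finite horizons, the condition is necessary for exact composition with all integrator chains, and the space of penalties is minimal (Theorem 7, Proposition 8).
- **Convex couplings.** If the subsystems can sustain their output velocities in every direction, a formula of the same kind is exact for every convex Lipschitz function of the outputs (Theorem 6).
- **Time-varying constraints.** Under the sustaining condition, one static family with $k$ parameters gives the exact value for every known shift whose $(k+1)$-th derivative obeys a fixed lower bound (Corollary 10).
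- **Cost.** For fixed $k$, a finite horizon and bounded outputs, the composition is evaluated to accuracy $\varepsilon$ from a number of single-subsystem problems that is polynomial in $N$ and $1/\varepsilon$ (Proposition 11).

We are not aware of an earlier exact finite-parameter decomposition for sum constraints on nonlinear systems of this generality.

### C. Outline

Section II introduces the value functions, and Section III states the assumptions and the objective. Section IV proves the composition formulas. Section V studies their sharpness, the horizon and time-varying constraints. Sections VI and VII contain implementation remarks and examples, and Section VIII concludes.

### D. Notation

For $T\in(0,\infty]$, let $\mathcal I_T:=[0,T]\cap\mathbb R$. The polynomials of degree at most $k$ form the space $\mathcal P_k$. An integer $k\ge1$ is fixed throughout, and
$$\theta(t):=\frac{t^{k+1}}{(k+1)!}.$$
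We write $\gamma t$ also for the function $t\mapsto\gamma t$, and $c_+:=\max\{c,0\}$. For a convex function $g$, the subdifferential is $\partial g$ and the conjugate is $g^*$.

## II. Preliminaries

A *system* $(f,h)$ consists of dynamics $\dot x=f(x,u)$ on $\mathbb R^n$ with a compact input set $\mathcal U$, and a locally Lipschitz function $h:\mathbb R^n\to\mathbb R$. We assume that $f$ is continuous, and Lipschitz in $x$ uniformly in $u$. A measurable input $\boldsymbol u$ generates the trajectory $\varphi(t;x,\boldsymbol u)$.

### A. Predictive Value Functions

For a continuous penalty $p$, define
$$H_T(x;p):=\sup_{\boldsymbol u}\ \inf_{t\in\mathcal I_T}\ \big[h(\varphi(t;x,\boldsymbol u))-p(t)\big]\in[-\infty,\infty).\tag{1}$$
For $p=\gamma t$, this is the function of [1] with two changes. We admit rates of either sign. We also omit the terminal constraint, which certifies safety beyond the horizon, and admit $T=\infty$ instead. Section V-B returns to finite horizons.

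For a constant $c$, we have $H_T(x;p+c)=H_T(x;p)-c$. If $T<\infty$, then $H_T$ is $1$-Lipschitz in $p$ for the maximum norm on $[0,T]$. It is then also locally Lipschitz in $x$, by Grönwall's inequality.

### B. Barrier Property

Suppose that the velocity sets $f(x,\mathcal U)$ are convex. Then the trajectories from a given state form a compact set under locally uniform convergence [18], so the supremum in (1) is attained. Along a maximizer, $b:=H_\infty(\cdot\,;\gamma t)$ satisfies
$$b(\varphi(s;x,\boldsymbol u))\ge b(x)+\gamma s\qquad\forall s\ge0.\tag{2}$$
This is the ascent condition of [1] in integrated form, and it is the sense in which we speak of a CBF with rate $\gamma$. It keeps $b(x)+\lambda(t)$ nonnegative, once it is so initially, whenever $\dot\lambda\ge-\gamma$.

Every function below $h$ that admits such inputs is bounded above by $b$, directly from (1). Thus $b$ is the largest CBF with rate $\gamma$. For $\gamma=0$, the set $\{b\ge0\}$ is the maximal safe set. Convexity of the velocity sets is assumed below only where stated.

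## III. Problem Setting

Let $(f_i,h_i)$, $i=1,\dots,N$, be systems with independent inputs and value functions $H_{i,T}$. Their product has the state $x=(x_1,\dots,x_N)$, the constraint function
$$h(x)=\sum_{i=1}^N h_i(x_i),\tag{3}$$
and the value function $H_T$. We state the assumptions for one system and drop the index.

### A. Assumption on the Relative Degree

**Assumption 1.** There are $C^1$ functions $h^{[0]}=h,h^{[1]},\dots,h^{[k-1]}$ such that $\nabla h^{[j]}(x)f(x,u)=h^{[j+1]}(x)$ for all $x$, $u$ and $j\le k-2$.

The largest available $k$-th derivative is the continuous function
$$h^{[k]}(x):=\max_{u\in\mathcal U}\nabla h^{[k-1]}(x)f(x,u).$$
The input need not actually enter this derivative. We extrapolate the output from the state $x$ by
$$J(x;t):=\sum_{j=0}^k h^{[j]}(x)\frac{t^j}{j!}.$$

### B. Assumption on Sustainable Derivatives

**Definition 1.** For $a\in\mathbb R$, the *defect* of the system on $\mathcal I_T$ is
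$$\Delta(a):=\sup_x\ \big\{-H_T\big(x;J(x;\cdot)+a\theta\big)\big\}\in[0,\infty].\tag{4}$$
The system *sustains order $k$ with reserve $a$* if $\Delta(a)=0$.

For $k=1$ and $a=0$, this says that the output can be kept above the line whose slope is the best current rate, up to an arbitrarily small error. A system that has reserve $a$ also has every smaller reserve.

**Example 1.** Suppose that a vehicle with position $z$ can hold any instantaneous velocity $\dot z$. Then every convex $C^1$ function of $z$ is sustained at order one with reserve zero, on every horizon.

All four models simulated in [1] are of this kind. A single integrator keeps its input. A double integrator applies zero input. A unicycle keeps its speed and stops turning. The bicycle with slip angle $\beta$ moves in the direction $\psi+\beta$, where $\dot\psi=(2v/L)\sin\beta$. It keeps $v>0$ fixed and steers so that $\dot\beta=-(2v/L)\sin\beta$. This holds $\psi+\beta$ constant and does not increase $|\beta|$.

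For relative degree $k+1$, there is a pointwise test.

**Proposition 1.** Let Assumption 1 hold, let $\nabla h^{[k-1]}f$ be independent of $u$, and let $h^{[k]}\in C^1$. Suppose that
$$\max_{u\in\mathcal U}\nabla h^{[k]}(x)f(x,u)\ge a\qquad\forall x.$$
Then the system sustains order $k$ with reserve $a$ on every finite horizon. If the velocity sets are convex, this also holds for $T=\infty$.

*Proof.* See the appendix. ∎

### C. Objective

Fix $\gamma\in\mathbb R$ and reserves $a_i$ with $\sum_i a_i=0$. Define the *composition*
$$B_T(x):=\sup\Big\{\sum_{i=1}^N H_{i,T}(x_i;p_i+a_i\theta)\ \Big|\ p_i\in\mathcal P_k,\ \sum_{i=1}^N p_i=\gamma t\Big\}.\tag{5}$$
Constant terms cancel, so each subsystem has $k$ parameters. For $k=1$ and $a_i=0$, only the linear penalties of [1] occur:
$$B_T(x)=\sup_{\gamma_1+\dots+\gamma_N=\gamma}\ \sum_{i=1}^N H_{i,T}(x_i;\gamma_it).\tag{6}$$
Our objective is to determine when $B_T=H_T(\cdot\,;\gamma t)$.

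## IV. Exact Composition

Given a safe joint trajectory, we would like to find polynomials below the individual outputs that sum to zero. The outputs $\sin t$ and $-\sin t$ show that these need not exist. However, a subsystem may leave the given trajectory and follow its extrapolation instead. We first show that this freedom is always enough, and then derive the composition formulas.

### A. Separation After Stopping

A *profile of order $k$* is a function $y\in C^{k-1}$ with locally Lipschitz $y^{(k-1)}$, together with a continuous function $\bar y$ such that $y^{(k)}\le\bar y$ almost everywhere. Its extrapolation from time $s$ is
$$P_sy(t):=\sum_{j=0}^{k-1}y^{(j)}(s)\frac{(t-s)^j}{j!}+\bar y(s)\frac{(t-s)^k}{k!}.$$
The *stopped profile* $y^s$ equals $y$ for $t\le s$ and $P_sy$ for $t\ge s$. We set $y^\infty:=y$.

For a polynomial $q$, we regard $y-q$ as a profile with bound $\bar y-q^{(k)}$. For $q\in\mathcal P_k$, Taylor's formula gives
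$$P_s(y-q-a\theta)(t)=P_sy(t)+a\theta(t-s)-q(t)-a\theta(t).\tag{7}$$
Under Assumption 1, the output $y=h\circ\boldsymbol x$ of any trajectory is a profile with $\bar y=h^{[k]}\circ\boldsymbol x$, and
$$P_sy(t)=J(\boldsymbol x(s);t-s).\tag{8}$$

The first lemma says that a profile which has oscillated often enough can be stopped without loss.

**Lemma 2.** Let $e$ be a profile of order $k$ on $[0,b]$. Let $0\le t_0<\dots<t_k=b$ satisfy $(-1)^{k-j}e(t_j)\ge0$ for all $j$. Then there is an $s\in[0,b]$ such that
$$P_se(t)\ge e(\min\{t,b\})\qquad\forall t\ge s.$$

*Proof.* We use induction on $k$. For $k=1$, let $s$ maximize $\bar e$ on $[t_0,b]$. Since $0\le e(b)-e(t_0)\le\bar e(s)(b-t_0)$, we have $\bar e(s)\ge0$. Hence, for $t\ge s$,
$$e(\min\{t,b\})\le e(s)+\bar e(s)(\min\{t,b\}-s)\le P_se(t).$$

Let $k\ge2$. Then $e'$ is a profile of order $k-1$ with the same bound $\bar e$. The mean value theorem gives points $\xi_j\in(t_j,t_{j+1})$ with $(-1)^{k-1-j}e'(\xi_j)\ge0$ for $0\le j\le k-1$. Let $c$ maximize $e'$ on $[\xi_{k-1},b]$, so that $e'(c)\ge0$.

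Apply the induction hypothesis to $e'$ on $[0,c]$ with the points $\xi_0<\dots<\xi_{k-2}<c$. It yields $s\le c$ with
$$(P_se)'(t)\ge e'(\min\{t,c\})\qquad\forall t\ge s.$$
By the choice of $c$, the right-hand side is at least $e'(t)$ on $[s,b]$ and nonnegative on $[b,\infty)$. Integrating from $P_se(s)=e(s)$ proves the claim. ∎

Next, we enlarge the horizon until polynomial separation is about to fail. At that moment, *every* profile has oscillated often enough for Lemma 2.

**Lemma 3.** Let $y_1,\dots,y_N$ be profiles of order $k$ on $\mathcal I_T$ with $Y:=\sum_iy_i\ge0$. Then there are times $s_i\in[0,T]$ and polynomials $q_i\in\mathcal P_k$ such that
$$\sum_{i=1}^Nq_i=0\qquad\text{and}\qquad y_i^{s_i}\ge q_i\ \text{ on }\mathcal I_T\ \text{ for all }i.$$

*Proof.* The case $N=1$ is trivial. In Steps 1–3, we assume that $T<\infty$ and $Y>0$.

*Step 1: The critical horizon.* For $b\in(0,T]$, let
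$$v(b):=\max\Big\{\min_i\min_{[0,b]}(y_i-q_i)\ \Big|\ q_i\in\mathcal P_k,\ \sum_iq_i=0\Big\}.$$
The maximum is attained. Indeed, for tuples that are at least as good as the zero tuple, all $q_i$ are uniformly bounded above on $[0,b]$. As they sum to zero, they are also bounded below.

The substitution $t=b\sigma$ preserves $\mathcal P_k$, so
$$|v(b)-v(b')|\le\max_i\max_{\sigma\in[0,1]}|y_i(b\sigma)-y_i(b'\sigma)|.$$
Thus $v$ is continuous. The constants $q_i=y_i(0)-Y(0)/N$ show that $v(b)>0$ for small $b$.

If $v(T)\ge0$, the lemma holds with $s_i=T$. Otherwise, fix $b$ with $v(b)=0$ and a maximizing tuple $(q_i)$. The functions $e_i:=y_i-q_i$ are nonnegative on $[0,b]$. Let $\mathcal Z_i\subseteq[0,b]$ be their zero sets.

*Step 2: Counting zeros.* Put $m:=\lceil k/2\rceil$. Let $\mathcal J:=[0,b)$ if $k$ is odd, and $\mathcal J:=(0,b)$ if $k$ is even. We claim that each $\mathcal Z_i\cap\mathcal J$ has at least $m$ points.

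Suppose that this fails, say for $i=1$. Define
$$w(t):=(b-t)\prod_{z\in\mathcal Z_1\cap\mathcal J}(t-z)^2$$
if $k$ is odd, and include an additional factor $t$ if $k$ is even. Then $w\in\mathcal P_k$ and $w\ge0$ on $[0,b]$. Its zero set $\mathcal W$ contains $\mathcal Z_1$ and has at most $k$ points.

For $j\ge2$, choose $d_j\in\mathcal P_k$ by interpolation such that $d_j=Y/N-e_j$ on $\mathcal W$. Then $d_j>0$ on $\mathcal Z_j\cap\mathcal W$. The compact set $\{t\in\mathcal Z_j\mid d_j(t)\le0\}$ therefore misses $\mathcal W$. After adding a large multiple of $w$, we have $d_j>0$ on all of $\mathcal Z_j$, and the values on $\mathcal W$ are unchanged.

Set $d_1:=-\sum_{j\ge2}d_j$. On $\mathcal W$, we have $d_1=Y/N-e_1$, so $d_1>0$ on $\mathcal Z_1$.

Thus each $e_i$ is bounded away from zero on the compact set $\{t\in[0,b]\mid d_i(t)\le0\}$. For small $\delta>0$, it follows that $e_i+\delta d_i>0$ on $[0,b]$ for all $i$. The tuple $(q_i-\delta d_i)$ then gives $v(b)>0$, a contradiction.

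*Step 3: Stopping.* Fix $i$ and take $m$ zeros of $e_i$ in $\mathcal J$. Insert a point between each two consecutive ones and append $b$. If $k$ is even, also prepend $0$. This gives $k+1$ points $t_0<\dots<t_k=b$ with $e_i(t_j)=0$ whenever $k-j$ is odd.

Since $e_i\ge0$ on $[0,b]$, Lemma 2 applies. It yields $s_i\le b$ with $P_{s_i}e_i\ge0$ on $[s_i,\infty)$. By (7), $y_i^{s_i}\ge q_i$.

*Step 4: The general case.* For $\ell\in\mathbb N$, apply the result to $y_i+1/\ell$ on $[0,\min\{T,\ell\}]$. This gives times $s_i^\ell$ and polynomials $q_i^\ell$.

On $[0,\min\{T,1\}]$, the functions $y_i^s$ are bounded uniformly in $s$. Hence the $q_i^\ell$ are uniformly bounded above there, and also below, as they sum to zero. Along a subsequence, $q_i^\ell\to q_i$ and $s_i^\ell\to s_i\in[0,T]$. For fixed $t$, the value $y_i^s(t)$ is continuous in $s$, including at $s=\infty$. The inequalities therefore pass to the limit. ∎

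### B. Additive Constraints

**Theorem 4.** Let all subsystems satisfy Assumption 1. Let $T\in(0,\infty]$, $\gamma\in\mathbb R$ and $\sum_ia_i=0$, and let the defects $\Delta_i(a_i)$ be finite. Then, for all $x$,
$$B_T(x)\le H_T(x;\gamma t)\le B_T(x)+\sum_{i=1}^N\Delta_i(a_i).\tag{9}$$
In particular, if each subsystem $i$ sustains order $k$ with reserve $a_i$, then
$$H_T(\cdot\,;\gamma t)=B_T.$$

*Proof.* The penalties in (5) sum to $\gamma t$, the inputs are independent, and a sum of infima is at most the infimum of the sum. This proves the first inequality.

For the second, take a joint trajectory $(\boldsymbol x_i)$ from $x$ and a real number $c$ such that $\sum_ih_i(\boldsymbol x_i(t))-\gamma t\ge c$ on $\mathcal I_T$. If there are none, then $H_T(x;\gamma t)=-\infty$ and we are done. The profiles
$$y_i:=h_i\circ\boldsymbol x_i-a_i\theta-\frac{c+\gamma t}{N}$$
have a nonnegative sum. Take $s_i$ and $q_i$ from Lemma 3 and put $p_i:=q_i+\gamma t/N$. This tuple is admissible in (5). By (7) and (8), the inequality $y_i^{s_i}\ge q_i$ on $\mathcal I_T$ reads
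$$\begin{aligned}h_i(\boldsymbol x_i(t))&\ge p_i(t)+a_i\theta(t)+c/N&&\text{for }t\le s_i,\\ J_i(\boldsymbol x_i(s_i);t-s_i)+a_i\theta(t-s_i)&\ge p_i(t)+a_i\theta(t)+c/N&&\text{for }t\ge s_i.\end{aligned}\tag{10}$$

Let subsystem $i$ follow $\boldsymbol x_i$ until time $s_i$, and fix $\varepsilon>0$. If $s_i<T$, then (4) provides a continuation whose output is at least the left-hand side of the second line of (10) minus $\Delta_i(a_i)+\varepsilon$. Letting $\varepsilon\to0$, we obtain
$$H_{i,T}(x_i;p_i+a_i\theta)\ge c/N-\Delta_i(a_i).$$
Sum over $i$ and take the supremum over $c$ and the joint trajectory. ∎

Reserves may be negative. It is therefore enough that the subsystems have sufficient authority together.

**Corollary 5.** Let each subsystem satisfy Assumption 1, with $\nabla h_i^{[k-1]}f_i$ independent of $u_i$ and $h_i^{[k]}\in C^1$. Suppose that at every joint state some joint input makes the $(k+1)$-th time derivative of (3) nonnegative. Let $T<\infty$, or let the velocity sets be convex. Then there are constants $a_i$ with $\sum_ia_i=0$ such that $H_T(\cdot\,;\gamma t)=B_T$ for every $\gamma$.

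*Proof.* Put $a_i^*:=\inf_{x_i}\max_{u_i}\nabla h_i^{[k]}f_i$. The states and inputs vary independently, so the hypothesis says that $\sum_ia_i^*\ge0$. Choose $a_i\le a_i^*$ with sum zero, and apply Proposition 1 and Theorem 4. ∎

*Remark 1.* The proof of Theorem 4 only concatenates trajectories. It remains valid if subsystem $i$ is confined to a set $\mathcal X_i$, provided that (1) and (4) are restricted to states and trajectories in $\mathcal X_i$. This covers the velocity-limited double integrator of [1].

### C. Convex Constraints

Let $k=1$, and let each subsystem have a $C^1$ output $z_i(x_i)\in\mathbb R^{d_i}$. In this subsection, we replace (3) by
$$h(x)=g\big(z_1(x_1),\dots,z_N(x_N)\big).$$
Examples with convex $g$ are the distance between two vehicles and the signed distance of their relative position to a convex set. Denote by $H_{i,T}^{\nu_i}$ the value function of the system $(f_i,\nu_i^\top z_i)$.

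**Theorem 6.** Let $g$ be convex and Lipschitz. Suppose that, for all $i$ and $\nu_i\in\mathbb R^{d_i}$, the system $(f_i,\nu_i^\top z_i)$ sustains order one with reserve zero on $\mathcal I_T$. Then
$$H_T(x;\gamma t)=\sup_{\nu\in\operatorname{dom}g^*}\ \sup_{\gamma_1+\dots+\gamma_N=\gamma}\Big\{\sum_{i=1}^NH_{i,T}^{\nu_i}(x_i;\gamma_it)-g^*(\nu)\Big\}.\tag{11}$$

*Proof.* Write $z=(z_1,\dots,z_N)$, and let $H_T^\nu$ be the joint value function for the output $\nu^\top z$. By Theorem 4, it suffices to prove that
$$H_T(x;\gamma t)=\sup_\nu\ \{H_T^\nu(x;\gamma t)-g^*(\nu)\}.$$
The inequality "$\ge$" follows from $g(z)\ge\nu^\top z-g^*(\nu)$.

For the converse, take a trajectory $\boldsymbol x$ with output $\boldsymbol z$ and a real $c$ such that $g(\boldsymbol z(t))-\gamma t\ge c$ on $\mathcal I_T$. Define the continuous functions
$$\rho(x,\nu):=\max_u\nu^\top Dz(x)f(x,u),\qquad M(t,\nu):=\max_{s\in[0,t]}\rho(\boldsymbol x(s),\nu).$$

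*Step 1.* Let $b\in\mathcal I_T$. We claim that there are $s\in[0,b]$ and $\nu\in\operatorname{dom}g^*$ such that
$$\nu^\top\boldsymbol z(t)-g^*(\nu)-\gamma t\ge c\qquad\forall t\in[0,s],\tag{12}$$
and such that $s=b$ or $\rho(\boldsymbol x(s),\nu)\ge\gamma$.

The set $\mathcal G:=\{(\tau,\nu)\mid\tau\in[0,b],\ \nu\in\partial g(\boldsymbol z(\tau))\}$ is compact and has nonempty convex fibers over $[0,b]$. Hence it is connected.

For $(\tau,\nu)\in\mathcal G$, the left-hand side of (12) equals $g(\boldsymbol z(\tau))-\gamma\tau\ge c$ at $t=\tau$. If $M(\tau,\nu)\le\gamma$, it is also nonincreasing on $[0,\tau]$, so (12) holds for every $s\le\tau$. There are three cases.

- If $M(0,\nu)\ge\gamma$ for some $(0,\nu)\in\mathcal G$, take $s=0$.
- If $M(b,\nu)\le\gamma$ for some $(b,\nu)\in\mathcal G$, take $s=b$.
- Otherwise, connectedness gives $(\tau,\nu)\in\mathcal G$ with $M(\tau,\nu)=\gamma$. Take $s\le\tau$ with $\rho(\boldsymbol x(s),\nu)=\gamma$.

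*Step 2.* If $T<\infty$, take $b=T$. If $T=\infty$, let $b\to\infty$. The set $\operatorname{dom}g^*$ is bounded, so $(s,\nu)$ converges along a subsequence, with a limit time in $[0,\infty]$. Since $g^*$ is lower semicontinuous, (12) holds in the limit for all finite $t\le s$.

In both cases, $s=T$ or $\rho(\boldsymbol x(s),\nu)\ge\gamma$. If $s<T$, let every subsystem sustain its rate in direction $\nu_i$ from time $s$ on. These rates sum to $\rho(\boldsymbol x(s),\nu)$. Hence $H_T^\nu(x;\gamma t)-g^*(\nu)\ge c$. ∎

## V. Properties of the Composition

### A. Necessity of the Assumptions

By a *chain with bound $A$*, we mean the system $\xi^{(k+1)}=u$, $|u|\le A$, with output $\xi$. Its pointwise largest output is $J+A\theta$, and its initial state can realize any $J\in\mathcal P_k$. It sustains order $k$ with reserve $A$.

**Theorem 7.** Let $T<\infty$ and $a,\gamma\in\mathbb R$, and let $(f_1,h_1)$ satisfy Assumption 1. The following statements are equivalent.

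1. The system sustains order $k$ with reserve $a$.
2. Whenever the second subsystem is a chain with bound $A\ge|a|$, the composition with $a_1=a$ and $a_2=-a$ satisfies $B_T=H_T(\cdot\,;\gamma t)$.

*Proof.* Statement 1 implies statement 2 by Theorem 4. For the converse, we let the chain test the first system at $k+1$ nodes, counted with multiplicity, that approach $t=0$.

Fix $x_1$ and write $J:=J_1(x_1;\cdot)$ and $R:=J+a\theta$. Let $y$ be the output under a constant input that attains $h_1^{[k]}(x_1)$. For $0<\varepsilon\le\min\{1,T\}$, Taylor's formula gives $\eta=\eta(\varepsilon)>0$, with $\eta\to0$ as $\varepsilon\to0$, such that
$$y\ge R-\eta\varepsilon^k\quad\text{and}\quad\tilde y\le R+\eta\varepsilon^k\quad\text{on }[0,\varepsilon]\tag{13}$$
for every output $\tilde y$ from $x_1$.

Fix a monic polynomial $w$ of degree $k+1$ with $\lceil k/2\rceil$ distinct double zeros in $(0,1)$ and, if $k$ is even, a simple zero at $0$. Then $w\ge0$ on $[0,1]$, and $w\ge w(1)>0$ on $[1,\infty)$. Put
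$$\lambda(t):=Kw(t/\varepsilon)-R(t)+\gamma t.$$
For large $K$, this is the largest output of a chain with bound $A\ge|a|$ from a suitable state $x_2$. For large $K$, we also have $y+\lambda-\gamma t\ge0$ on $[\varepsilon,T]$. Together with (13), this gives $H_T(x;\gamma t)\ge-\eta\varepsilon^k$.

By statement 2, $B_T(x)>-2\eta\varepsilon^k$. After moving a constant between the two penalties, we therefore find $p\in\mathcal P_k$ and an output $\tilde y$ from $x_1$ with
$$\tilde y\ge p+a\theta\quad\text{and}\quad Kw(t/\varepsilon)+p(t)-J(t)\ge-2\eta\varepsilon^k\quad\text{on }[0,T].\tag{14}$$

Let $D(\sigma):=(p-J)(\varepsilon\sigma)/(\eta\varepsilon^k)$. By (13) and (14), $D\le1$ on $[0,1]$ and $D\ge-2$ at the zeros of $w$.

The polynomials in $\mathcal P_k$ with these two properties form a bounded set. Otherwise, normalizing an unbounded sequence would give a nonzero limit that is nonpositive on $[0,1]$ and vanishes at the zeros of $w$. Its zeros in $(0,1)$ would be at least double, so it would have at least $k+1$ zeros with multiplicity, which is impossible.

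Since $\varepsilon\le1$, it follows that $|p-J|\le C\eta$ on $[0,T]$, with $C$ independent of $\varepsilon$. By (14), $H_{1,T}(x_1;R)\ge-C\eta$. Letting $\varepsilon\to0$ proves statement 1. ∎

The space of penalties cannot be reduced either.

**Proposition 8.** Consider two chains with bound $1$, and let $T<\infty$ and $\gamma=a_1=a_2=0$. Replace $\mathcal P_k$ in (5) by a finite-dimensional space $\mathcal Q\subset C[0,T]$ that contains the constants. If $\mathcal P_k\not\subseteq\mathcal Q$, then $H_T(\cdot\,;0)-B_T$ is unbounded.

*Proof.* Take $q\in\mathcal P_k\setminus\mathcal Q$ and initial states with $J_1=Kq=-J_2$. Then $H_T(x;0)=0$. For every $p\in\mathcal Q$,
$$\min_{[0,T]}(Kq+\theta-p)+\min_{[0,T]}(-Kq+\theta+p)\le2\theta(T)-2K\operatorname{dist}(q,\mathcal Q),$$
because the oscillation of a function is twice its distance from the constants. Let $K\to\infty$. ∎

### B. Choice of the Prediction Horizon

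A positive total reserve makes both a terminal set and an infinite horizon unnecessary. It also yields local Lipschitz continuity, which is a hypothesis in [1].

**Proposition 9.** Let a system satisfy Assumption 1 and sustain order $k$ with reserve $a>0$ on $[0,\infty)$. For every $\gamma\in\mathbb R$ and every compact set $\mathcal D$, there is a $T_0<\infty$ such that
$$H_T(x;\gamma t)=H_\infty(x;\gamma t)\qquad\forall x\in\mathcal D,\ T\ge T_0.$$
In particular, $H_\infty(\cdot\,;\gamma t)$ is finite and locally Lipschitz.

*Proof.* See the appendix. ∎

Reserves add up in the product system. Suppose that the subsystems have reserves on $[0,\infty)$ with a positive sum, and lower these to numbers $a_i$ with sum zero. Then Theorem 4 and Proposition 9 give $H_\infty(\cdot\,;\gamma t)=B_T$ on $\mathcal D$ for all large finite $T$.

### C. Time-Varying Constraints

For a known shift $\lambda$, the optimal margin for the constraint $h(x)+\lambda(t)\ge0$ is $H_T(x;-\lambda)$. It can be recovered from functions that do not depend on $\lambda$.

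**Corollary 10.** Let a system satisfy Assumption 1 and sustain order $k$ with reserve $a$ on $\mathcal I_T$. For every $\lambda\in C^{k+1}(\mathbb R)$ with $\lambda^{(k+1)}\ge-a$,
$$H_T(x;-\lambda)=\sup_{p\in\mathcal P_k,\ p(0)=0}\Big\{H_T(x;p+a\theta)+\inf_{\mathcal I_T}(\lambda+p+a\theta)\Big\}.\tag{15}$$

*Proof.* The clock $\dot\tau=1$ with output $\lambda(\tau)$ sustains order $k$ with reserve $-a$, by Taylor's formula. Apply Theorem 4 with $\gamma=0$ and $\tau(0)=0$. ∎

At a later time $t_0$, one uses $\lambda(t_0+\cdot)$, and only the scalar offsets in (15) change. For $k=1$ and $a=0$, the optimal margin is thus a supremum of shifted copies of the functions $H_T(\cdot\,;\gamma t)$. For $k=1$ and $a>0$, a single one-parameter family is exact for all $\lambda$ with $\ddot\lambda\ge-a$. This includes every sinusoid $c\sin\omega t$ with $|c|\omega^2\le a$.

## VI. Implementation Remarks

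### A. Evaluating the Supremum

The optimization in (5) is not concave in general, but it can be solved by dynamic programming over the subsystems.

**Proposition 11.** Let $T<\infty$ and $\varepsilon>0$. Suppose that all subsystem outputs from $x$, the functions $a_i\theta$, and $\gamma t$ are bounded in absolute value by $K$ on $[0,T]$. Then a tuple that is $\varepsilon$-optimal in (5) can be found from at most
$$N\big(1+24KN^2/\varepsilon\big)^{2k}$$
evaluations of single-subsystem value functions.

*Proof.* Normalize $p_i(0)=0$, so that $\max p_i\ge0$. The $i$-th term of (5) is at most $2K-\max p_i$, and the tuple $(\gamma t,0,\dots,0)$ has value at least $-3KN$. Every tuple that is at least as good thus satisfies $\sum_i\max p_i\le5KN$. As the $p_i$ sum to $\gamma t$, all partial sums $S_j:=p_1+\dots+p_j$ have norm at most $6KN$.

This ball lies in a $k$-dimensional space. It therefore has an $\varepsilon/(2N)$-net with at most $(1+24KN^2/\varepsilon)^k$ points. Round $S_1,\dots,S_{N-1}$ to the net, keeping $S_0=0$ and $S_N=\gamma t$. Each $p_i$ changes by at most $\varepsilon/N$, so the value changes by at most $\varepsilon$.

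The best rounded tuple is a longest path through $N$ layers of edges with weights $H_{i,T}(x_i;S_i-S_{i-1}+a_i\theta)$. Each edge requires one evaluation. ∎

### B. Decentralized Use

Every admissible tuple gives a lower bound on the joint value, so a coarse search does not endanger safety. Consider (6) with $T=\infty$, $\gamma=0$ and convex velocity sets. Given rates with a nonnegative total value, choose constants $c_i$ with sum zero such that $H_{i,\infty}(x_i;\gamma_it)+c_i\ge0$. By (2), each subsystem can then keep its own CBF, shifted by $\lambda_i(t)=c_i-\gamma_it$, nonnegative without further communication. The shifts sum to zero, so the shared constraint holds.

## VII. Examples

### A. A Subsystem Without Concavity

Let $h=y$, $\dot y=w(\sigma)$ and $\dot\sigma=u\in[-1,1]$. Here $w(\sigma)=\min\{-\sigma,1\}$ for $\sigma\le0$ and $w(\sigma)=\sigma/2$ for $\sigma\ge0$. The input $u=0$ shows that order one is sustained with reserve zero.

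From the origin, $y-\gamma t$ decreases until $w$ reaches $\gamma$. Rates up to $1$ are reached best by moving left, and larger rates only by moving right. Hence
$$H_\infty(0;\gamma t)=\begin{cases}-\gamma^2/2&\text{if }0\le\gamma\le1,\\-\gamma^2&\text{if }\gamma>1.\end{cases}$$
No single maneuver is best for all rates, and the value is neither concave nor continuous in $\gamma$. Formula (6) is nevertheless exact for any number of such subsystems.

### B. Two Different Unicycles

Consider two vehicles with
$$\dot z_i=v_i(\cos\psi_i,\sin\psi_i),\qquad\dot\psi_i=\omega_i,$$
where $0\le v_i^-\le v_i\le v_i^+$ and $|\omega_i|\le\bar\omega_i$ with $\bar\omega_i>0$. For a unit vector $\nu$, let $\vartheta_i(\nu)\in[0,\pi]$ be its angle with the heading of vehicle $i$.

At angle $\sigma$, the best rate in direction $\nu$ is $r_i(\sigma):=\max\{v_i^-\cos\sigma,\,v_i^+\cos\sigma\}$, which is nonincreasing on $[0,\pi]$. Turning towards $\nu$ at full rate therefore maximizes $\nu^\top z_i(t)$ for all $t$ at once. For $\gamma\le v_i^+$, this gives
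$$H_{i,\infty}^\nu(x_i;\gamma t)=\nu^\top z_i-D_i(\nu,\gamma),\qquad D_i(\nu,\gamma):=\frac1{\bar\omega_i}\int_0^{\vartheta_i(\nu)}\big(\gamma-r_i(\sigma)\big)_+\,d\sigma.$$
For $\gamma>v_i^+$, the value is $-\infty$. At constant speed, this is the moving-halfplane problem solved in [13].

Apply Theorem 6 with $g=\|z_1-z_2\|$. Its conjugate vanishes on $\{(\nu,-\nu)\mid\|\nu\|\le1\}$ and is infinite elsewhere. By positive homogeneity in $(\nu,\gamma)$, the largest distance that the vehicles can maintain for all times is
$$\Big(\max_{\|\nu\|=1}\ \max_{-v_2^+\le\gamma\le v_1^+}\big[\nu^\top(z_1-z_2)-D_1(\nu,\gamma)-D_2(-\nu,-\gamma)\big]\Big)_+.\tag{16}$$
Thus they can keep a distance $R>0$ if and only if they can stay on opposite sides of a strip of width $R$ that translates at constant velocity. For a head-on encounter at distance $d$ with unit speeds and unit turn-rate bounds, (16) equals $\sqrt{d^2+4}-2$.

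## VIII. Conclusion

The time penalty of the predictive CBF can serve as a contract between subsystems. For one shared sum constraint, polynomial contracts of degree $k$ recover the exact joint value whenever the subsystems sustain order $k$ with reserves that sum to zero. On finite horizons, neither the sustaining condition nor the space of contracts can be weakened, in the sense of Theorem 7 and Proposition 8.

The results do not cover disturbances, coupled dynamics or several simultaneous coupling constraints. For $k\ge2$, saturation of a lower derivative can make the defect positive. In that case we have only the bound (9).

## Appendix

*Proof of Proposition 1.* Fix $x$, a finite $T$ and $\varepsilon>0$. On $[0,T]$, all trajectories from $x$ have uniformly bounded speed and stay in a compact set, on which $\nabla h^{[k]}f$ is uniformly continuous. At each time of a sufficiently fine grid, choose a maximizing input and hold it until the next grid time. Then $\frac{d}{dt}h^{[k]}\ge a-\varepsilon$ almost everywhere, so
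$$h(\varphi(t;x,\boldsymbol u))\ge J(x;t)+(a-\varepsilon)\theta(t)\qquad\forall t\in[0,T].$$
Letting $\varepsilon\to0$ proves the first claim.

For convex velocity sets, take $T=\ell$ and $\varepsilon=1/\ell$, and extend the inputs arbitrarily. As $\ell\to\infty$, a subsequence of the trajectories converges locally uniformly to a trajectory. Its output is at least $J(x;\cdot)+a\theta$ on $[0,\infty)$. ∎

*Proof of Proposition 9.* Clearly $H_\infty\le H_T$. Since $a>0$ and $k+1\ge2$, there is a constant $c_0$ with
$$H_\infty(x;\gamma t)\ge\inf_{t\ge0}\,[J(x;t)+a\theta(t)-\gamma t]\ge c_0\qquad\forall x\in\mathcal D.$$

Let $T\ge2$, let $\boldsymbol x$ be a trajectory from $x\in\mathcal D$, and put $c:=\min_{[0,T]}(h\circ\boldsymbol x-\gamma t)$. We show that $H_\infty(x;\gamma t)\ge c$ if $T\ge T_0$. We may assume that $c\ge c_0$. The profile $e:=h\circ\boldsymbol x-\gamma t-c$ is nonnegative on $[0,T]$. On $[0,1]$, it is bounded uniformly in $x$, $T$ and the input.

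Let $L\in\mathcal P_{k-1}$ interpolate $e$ at $t_j:=j/k$, $0\le j<k$. Its coefficients are uniformly bounded. Hence one constant $\tau$ can be chosen such that
$$Q(t):=L(t)+\frac a{(k+1)!}(t-\tau)\prod_{j=0}^{k-1}(t-t_j)$$
always satisfies $Q(2)\le0$. The polynomial $Q$ has uniformly bounded coefficients and a fixed positive leading coefficient. Its largest real zero $b$ thus lies in $[2,T_0]$ for a uniform $T_0$, and $Q\ge0$ on $[b,\infty)$.

Let $T\ge T_0$. The profile $e-Q$ vanishes at $t_0,\dots,t_{k-1}$ and is nonnegative at $b$. Lemma 2 and (7) give $s\le b$ such that
$$P_se(t)+a\theta(t-s)\ge Q(t)+(e-Q)(\min\{t,b\})\ge0\qquad\forall t\ge s.$$
By (8), this means that
$$J(\boldsymbol x(s);t-s)+a\theta(t-s)-\gamma t\ge c\qquad\forall t\ge s.$$
Following $\boldsymbol x$ until time $s$ and sustaining afterwards yields $H_\infty(x;\gamma t)\ge c$. Therefore $H_\infty=H_T$ on $\mathcal D$. Local Lipschitz continuity is inherited from $H_T$. ∎
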